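# Nearly Tight Matrix–Vector Bounds for Estimating Angular Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system whose equations are divided among $m$ machines, $p$ to each. Velasevic, Parasnis, Brinton, and Azizan bound the convergence rates of projection-based solvers in terms of the angular heterogeneity $\theta_{\rm H}$, the smallest angle between the row spaces of two machines. They compute it by collecting a basis from every machine. We ask how much cheaper this can be when the matrix is accessed through matrix–vector products.

For large $m$ and $p$ with $p\ge\log m$, we prove that every randomized adaptive algorithm needs $\Omega(m^2\log(1+p/m))$ products to estimate $\cos\theta_{\rm H}$ within any fixed factor. The bound holds for square systems that a single product solves exactly. It also holds for testing, with a constant gap, the hypothesis $(m-1)\cos\theta_{\rm H}<1$ of their convergence bound. After local orthonormalization, $O(\min\{mp,m^2\log p\})$ products suffice for a factor of two. This determines the order of the complexity when $p\le m$, where reading the whole matrix is optimal, and when $p\ge m^{1+\gamma}$ for a fixed $\gamma>0$.

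**Keywords.** distributed algorithms, principal angles, matrix–vector complexity, lower bounds

**MSC codes.** 68W15, 68Q17, 65F35

## 1. Introduction

When a linear system is too large for one machine, its equations are divided among $m$ machines and a taskmaster coordinates an iterative solver. The speed of projection-based solvers, such as Accelerated Projection-Based Consensus (APC) [2], depends on the relative position of the machines' row spaces. Velasevic, Parasnis, Brinton, and Azizan [1] summarize this position by the cross-machine angular heterogeneity $\theta_{\rm H}$. They obtain a convergence guarantee whenever $(m-1)\cos\theta_{\rm H}<1$.

They count tractability among the merits of $\theta_{\rm H}$, and give a distributed algorithm for it based on [3]. That algorithm sends a basis of every row space to the taskmaster, whereas an iteration of a solver sends one vector per machine. Whether $\theta_{\rm H}$ can guide the choice of a solver therefore depends on how far the algorithm can be improved.

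The relevant earlier lower bounds fall into two groups: (a) bounds on adaptive matrix–vector products, and (b) bounds on linear measurements or communication.

In the first group, the closest work is that of Simchowitz, El Alaoui, and Recht [4]. They use a spiked Gaussian matrix to show that leading eigenvectors cost logarithmically many products each. Our hard instance builds on theirs. Bounds linear in the dimension are known for rank [5] and for eigenvalues at high accuracy [6]. Recent work treats linear systems [7, 8] and low-rank approximation [9].

In the second group, there are quadratic bounds for nonadaptive sketches of the operator norm [10] and bounds for matrix recovery in few rounds [11]. Woodruff and Zhang [12] study the communication needed to estimate the largest entry of a matrix product, which corresponds to one equation per machine.

To our knowledge, no lower bound has been given for $\theta_{\rm H}$. The bound for one pair of machines cannot simply be summed over pairs, because one product serves many pairs. A vector from one row space can be compared with all the other row spaces at once. We show that this sharing does not extend to the repeated multiplications needed to detect a small angle. Up to constants, the pairs must pay for those separately, until it becomes cheaper to read the matrix.

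### 1.1. Summary of Contributions

1. ***A Lower Bound for Adaptive Algorithms.*** Suppose that $m$ and $p$ are large and $p\ge\log m$. Then a constant-factor estimate of $\cos\theta_{\rm H}$ requires $\Omega(m^2\log(1+p/m))$ products (Theorem 3.2). The same bound applies to local projections whose accuracy is polynomial in the threshold being tested (Corollary 3.4).
2. ***Tightness.*** For locally orthonormalized data and a factor of two, elementary algorithms match this bound when $p\le m$ or $p\ge m^{1+\gamma}$. Between these ranges they are within a factor $O(\log m)$.
3. ***Bounds in Bits.*** Two simpler arguments cover arbitrary messages (Proposition 3.5). One concerns deterministic protocols at constant accuracy. The other concerns randomized protocols at high accuracy on underdetermined systems.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $l$-th largest singular value is $\sigma_l$, and $\|M\|_{(L)}=\sum_{l\le L}\sigma_l(M)$. Relative entropy is $\mathrm{KL}$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

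## 2. Problem Formulation

### 2.1. The Setup

Consider $Ax=b$ with $A\in\mathbb R^{N\times n}$ and $N=mp$. Machine $i\in[m]$ holds a block of rows $A_i\in\mathbb R^{p\times n}$. Let $\tilde P_i$ be the orthogonal projector onto its row space, and let $S=\sum_i\tilde P_i$.

**Definition 2.1 (Cross-machine Angular Heterogeneity [1]).** The angles $\theta_{ij},\theta_{\rm H}\in[0,\pi/2]$ are given by $\cos\theta_{ij}=\|\tilde P_i\tilde P_j\|$ and $\cos\theta_{\rm H}=\max_{i<j}\cos\theta_{ij}$.

For blocks of full row rank,
$$\cos\theta_{ij}=\big\|(A_iA_i^\top)^{-1/2}A_iA_j^\top(A_jA_j^\top)^{-1/2}\big\|.\tag{2.1}$$
It is shown in [1, §4] that the nonzero eigenvalues of $S$ lie within $(m-1)\cos\theta_{\rm H}$ of $1$. This yields the convergence guarantee for APC.

### 2.2. Access to the Data

**Definition 2.2 (Products).** A *product* is a request for $Ax$ or $A^\top y$, for any real vector $x$ or $y$. A *local product* is a request for $A_ix$ or $A_i^\top y$, and can be obtained from one product.

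Answers are exact. An algorithm may be randomized, may choose each request from the earlier answers, and may compute without limit between requests. Its cost is the worst-case number of products.

**Definition 2.3 (Normalized Systems).** The matrix $A$ is *normalized* if $I\preceq A_iA_i^\top\preceq\frac54I$ for all $i$.

Machines whose blocks have full row rank can achieve this without communication, by the local QR factorization that begins the algorithm of [1]. That algorithm then collects all $N$ rows, which amounts to $N$ local products.

## 3. Main Results

We begin with what the power method with a random start [13] gives.

**Proposition 3.1 (Upper Bound).** *For normalized $A$, $O(\min\{mp,\,m^2\log 2p\})$ local products suffice to compute a number that lies in $[\frac12\cos\theta_{\rm H},\cos\theta_{\rm H}]$ with probability at least $0.9$.*

*Proof.* Reading $A$ takes $mp$ local products. For the other bound, let $C_{ij}=A_iA_j^\top$. By (2.1), $\frac45\|C_{ij}\|\le\cos\theta_{ij}\le\|C_{ij}\|$. Draw a uniform unit vector $g\in\mathbb R^p$, put $r=\lceil2\log(10\sqrt p)\rceil$, and output
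$$\tfrac45\max_{i<j}\|(C_{ij}^\top C_{ij})^rg\|^{1/(2r)}.$$
This uses $4r$ local products per pair and never exceeds $\cos\theta_{\rm H}$.

Fix a pair attaining $\theta_{\rm H}$. With probability at least $0.9$, the component of $g$ along a top right singular vector of $C_{ij}$ has size at least $1/(10\sqrt p)$. The output is then at least $\frac45e^{-1/4}\cos\theta_{\rm H}$. ∎

Our main result shows that little more can be saved.

**Theorem 3.2 (Lower Bound).** *For every $\alpha\ge1$ there are constants $c_\alpha,C_\alpha>0$ with the following property. Let $m,p\ge C_\alpha$, $p\ge\log m$, and $0<s\le1/m$. Suppose that a randomized algorithm distinguishes*
$$\cos\theta_{\rm H}\le s\qquad\text{from}\qquad\cos\theta_{\rm H}>\alpha s$$
*with probability at least $2/3$, on all square invertible $A$ with $I\preceq A_iA_i^\top\preceq(1+s)I$. Then it uses at least $c_\alpha m^2\log(1+p/m)$ products.*

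An estimate within a fixed factor solves this decision problem for some $\alpha$. Taking $s=1/(2m)$ and $\alpha=4$ shows that the bound also applies to distinguishing $(m-1)\cos\theta_{\rm H}\le\frac12$ from $(m-1)\cos\theta_{\rm H}>1$.

The theorem rests on a statement about Gaussian matrices. Let $B\in\mathbb R^{hp\times hp}$ be divided into $h^2$ blocks $B_{ij}$ of size $p\times p$. Under $\mathbb P_0$, its entries are independent standard Gaussians. Under $\mathbb P_{ij}$, we add $\lambda p^{-1/2}uv^\top$ to block $(i,j)$, where $u,v\sim\mathcal N(0,I_p)$ are independent of each other and of the entries.

**Theorem 3.3 (One Spike among Many Blocks).** *For every $\lambda\ge1$ there is $\Lambda\ge2$ such that the following holds. Let $h,p,k,L$ be positive integers with*
$$k\le hL/\Lambda\qquad\text{and}\qquad k\le p\,\Lambda^{-L}.\tag{3.1}$$
*If an algorithm uses at most $kh$ products with $B$ or $B^\top$, then its output distributions under $\mathbb P_0$ and under $h^{-2}\sum_{i,j}\mathbb P_{ij}$ are within $1/10$ in total variation.*

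Informally, $L$ is the number of power iterations that a typical block can receive. The proof, given in the supplement, has six steps.

1. We reveal each answer gradually, as a Brownian path. The evidence about block $(i,j)$ is then described by a matrix $D_t$ recording the requests and a matrix $K_t$ recording the answers.
2. Under $\mathbb P_0$, we show that $K_t^\top K_t$ is nearly dominated by $D_t$, and that $K_t$ is close to a nilpotent matrix.
3. For most blocks, we show that $K_t^2$ is close to a matrix of rank less than $2L$. This is where the blocks compete for requests.
4. We deduce that $I-\lambda K_t$ has a bounded inverse.
5. We bound the posterior second moment of $(u,v)$.
6. We turn that bound into a bound on relative entropy.

APC accesses the data through projections. On the systems of Theorem 3.2, these can be simulated by products.

**Corollary 3.4 (Projections).** *In the setting of Theorem 3.2, fix an integer $r\ge1$. Suppose that the algorithm may also request $\tilde P_ix$ for any $i$ and $x$, and must tolerate any error of norm at most $s^r\|x\|$ in the answer. Then it makes at least $c_\alpha m^2\log(1+p/m)/(2r)$ requests.*

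*Proof.* The matrix $A_i^\top\sum_{l=0}^{r-1}(I-A_iA_i^\top)^lA_i$ differs from $\tilde P_i$ by $\|(I-A_iA_i^\top)^r\|\le s^r$ in norm. Applying it takes $2r$ local products. ∎

An iteration of APC uses $m$ projections. For fixed $r$, the test therefore needs as many requests as $\Omega(m\log(1+p/m))$ iterations.

Finally, we consider protocols in which the machines broadcast arbitrary bits.

**Proposition 3.5 (Bits).** *Let $m\ge2$.*

*(a) If $n\ge Cp$ and $p\ge\log m$, a deterministic protocol that distinguishes $\cos\theta_{\rm H}\le\frac14$ from $\cos\theta_{\rm H}\ge\frac12$ on all inputs uses $\Omega(Nn)$ bits.*

*(b) If $n\ge2N$ and $n$ is large, a randomized protocol that finds $\cos\theta_{\rm H}$ within additive error $n^{-7}$, with probability at least $2/3$, uses $\Omega(mn\min\{m,p\})$ bits.*

Thus, under the conditions of (a), no deterministic protocol improves on collecting the $Nn$ entries by more than a factor of the order of the word length. Table 1 summarizes the bounds on products.

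**Table 1.** Products needed to estimate $\cos\theta_{\rm H}$ within a factor of two on normalized square systems, for large $m,p$ with $p\ge\log m$.

| Regime | Algorithm of [1] | Upper bound | Lower bound |
|---|---|---|---|
| $p\le m$ | $mp$ | $mp$ | $\Omega(mp)$ |
| $m<p<m^{1+\gamma}$ | $mp$ | $O(\min\{mp,m^2\log p\})$ | $\Omega(m^2\log(1+p/m))$ |
| $p\ge m^{1+\gamma}$ | $mp$ | $O(m^2\log p)$ | $\Omega_\gamma(m^2\log p)$ |

## 4. Illustrative Examples

**Example 1.** For even $m$, the hard instances of Theorem 3.2 have the form
$$A=\begin{bmatrix}I&0\\ \tau B&I\end{bmatrix}.\tag{4.1}$$
Since $A^{-1}=2I-A$, one product solves $Ax=b$ exactly. When $m=p=\sqrt n$, estimating $\cos\theta_{\rm H}$ on this family takes $\Omega(n)$ products. When $m=n^{1/3}$, it takes $\Omega(n^{2/3}\log n)$.

**Example 2.** Let $A$ be square and invertible, with orthonormal rows in each block, so that $S=A^\top A$. The hypothesis $(m-1)\cos\theta_{\rm H}<1$ serves in [1] to bound $\|S-I\|$. The power method estimates $\|S-I\|$ directly, within any fixed factor, using $O(\log n)$ products. For large $m$, this is far fewer than Theorem 3.2 requires for testing the hypothesis on normalized systems.

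## 5. Conclusion and Future Directions

For normalized systems with large $m,p$ and $p\ge\log m$, we determined the matrix–vector cost of estimating angular heterogeneity up to a factor $O(\log m)$. We determined it up to a constant when $p\le m$ or $p\ge m^{1+\gamma}$. In the first range, the algorithm of [1] already uses the optimal order of products.

Two questions remain open. One is the exact order when $p$ is slightly larger than $m$. The other is whether Proposition 3.5(b) holds for constant-factor estimates. Our randomized lower bounds at constant accuracy cover products and approximate projections, but not arbitrary messages.

---

## Supplementary Materials: Proofs

### S1. Auxiliary Lemmas

The first two lemmas use the variational method of Catoni and Giulini [14]. The third is a continuous-time form of a construction of Karnin and Liberty [15]. The fourth follows the classical use of determinants to bound resolvents [16].

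Let $Z$ be a standard Brownian motion. Let $F_t$ and $q_t$ be bounded predictable matrix and vector processes, and put
$$G_t=p^{-1/2}\int_0^tF\,dZ\,q^\top.$$
Integrals without a differential are taken with respect to time.

**Lemma S1.** *Let the matrix $T$ depend on a parameter with a fixed law $\pi$. There is a nonnegative martingale $\mathcal Z_t$ with $\mathcal Z_0=1$ such that, simultaneously for all $t$ and all laws $\nu$ with $\mathbb E_\nu\|T\|^2<\infty$,*
$$\langle\mathbb E_\nu T,G_t\rangle\le\frac12\,\mathbb E_\nu\!\int_0^t\|F^\top Tq\|^2+\frac{\mathrm{KL}(\nu\|\pi)+\log\mathcal Z_t}{p}.$$

*Proof.* Let $f=p\langle T,G_t\rangle-\frac p2\int_0^t\|F^\top Tq\|^2$. For fixed $T$, the process $e^f$ is an exponential martingale. Put $\mathcal Z_t=\mathbb E_\pi e^f$ and use $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^f$. ∎

**Lemma S2.** *Let $\varepsilon\le\frac1{10}$, $\phi\le1$, and $100\le\bar k\le\varepsilon^3p$. Suppose that $\|F_t\|\le1$ and $\|F_t\|_F^2\le\phi p$. Suppose also that $\Gamma_t=\int_0^tqq^\top$ satisfies $\Gamma_t\preceq I$ and $\operatorname{tr}\Gamma_t\le\bar k$. Then, with probability at least $1-e^{-100}$,*
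$$G_t^\top G_t\preceq\phi\,\Gamma_t+7\varepsilon I\qquad\text{for all }t.$$

*Proof.* Take $T=\xi\zeta^\top$ and $\pi=\mathcal N(0,\varepsilon I/p)\otimes\mathcal N(0,\varepsilon I/\bar k)$. By Ville's inequality, $\log\mathcal Z_t\le100\le\varepsilon^3p$ for all $t$, with the stated probability.

For a unit vector $z$, put $a=\|G_tz\|$ and $\beta=z^\top\Gamma_tz$. Let $\nu$ be $\pi$ with its means shifted to $\varepsilon G_tz$ and $z$. Then $\mathrm{KL}(\nu\|\pi)=p\varepsilon a^2/2+\bar k/(2\varepsilon)$, and Lemma S1 gives
$$\varepsilon a^2\le\tfrac12(\varepsilon^2a^2+\varepsilon\phi)(\beta+\varepsilon)+\tfrac12\varepsilon a^2+\tfrac12\varepsilon^2+\varepsilon^3.$$
Hence $a^2\le\phi\beta+2\varepsilon a^2+3\varepsilon$. This implies first that $a^2\le2$, and then that $a^2\le\phi\beta+7\varepsilon$. ∎

**Lemma S3.** *Let $\Gamma_t=\int_0^tqq^\top$ and $\delta>0$. There is an increasing, right-continuous family of orthogonal projectors $E_t$, determined by $q$ up to time $t$, such that*
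$$\operatorname{rank}E_t\le\frac{\operatorname{tr}\Gamma_t}{\delta},\qquad(I-E_t)\Gamma_t(I-E_t)\preceq\delta I,\qquad R_t:=\int_0^t(I-E)qq^\top(I-E)\preceq\delta I.$$

*Proof.* Start with $E=0$. Whenever $(I-E)\Gamma_t(I-E)$ has an eigenvalue equal to $\delta$, add a corresponding unit eigenvector to the range of $E$. This gives the second claim. The added vectors $e_1,e_2,\dots$ are orthonormal, and each satisfies $e_l^\top\Gamma_te_l\ge\delta$ once added. This gives the first.

Suppose that $e_l$ is added at time $t_l\le t$, and that $z\perp e_1,\dots,e_{l-1}$. Then
$$e_l^\top R_tz=e_l^\top\Gamma_{t_l}z=\delta\,e_l^\top z.$$
By symmetry of $R_t$, each $e_l$ is therefore an eigenvector of $R_t$ with eigenvalue $\delta$. On their orthogonal complement, $R_t$ equals the compression of $\Gamma_t$. The third claim follows. ∎

**Lemma S4.** *Let $U=U_1+U_2$ be nilpotent, where $\operatorname{rank}U_1\le\ell$, $\|U_1\|\le R$, and $\|U_2\|\le\frac14$. Then $\sigma_{\min}(I-U)\ge\frac34(1+4R)^{-4\ell}$.*

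*Proof.* For complex $z$ with $|z|\le2$, write
$$I-zU=(I-zU_2)(I-J(z)),\qquad J(z)=z(I-zU_2)^{-1}U_1.$$
The matrix $J(z)$ has rank at most $\ell$ and norm at most $4R$. So $f(z)=\det(I-J(z))$ satisfies $f(0)=1$ and $|f(z)|\le(1+4R)^\ell$. It has no zeros in this disc, because $U$ is nilpotent.

The function $\ell\log(1+4R)-\log|f|$ is thus nonnegative and harmonic. By Harnack's inequality, its value at $1$ is at most three times its value at $0$. Hence $|f(1)|\ge(1+4R)^{-2\ell}$.

At most $2\ell$ singular values of $I-J(1)$ differ from $1$, and each is at most $1+4R$. Their product is $|f(1)|$, so $\sigma_{\min}(I-J(1))\ge(1+4R)^{-4\ell}$. Finally, $\sigma_{\min}(I-U_2)\ge\frac34$. ∎

### S2. Proof of Theorem 3.3

Put $Q=kh$ and
$$\bar k=100k,\qquad\Delta=(20\lambda^2)^{-2},\qquad\eta=(18\lambda^2)^{-8L},\qquad\varepsilon=\varepsilon_0\eta^2/\lambda^2,$$
where $\varepsilon_0\le1/36$ is a small absolute constant. Then $24\sqrt\varepsilon\le\sqrt\Delta$. By (3.1), taking $\Lambda$ large in terms of $\lambda$ ensures that $\bar k\le\varepsilon^3p$.

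#### Step 1

Fix the algorithm's random choices. We may assume that it makes exactly $Q\le hp$ requests. Subtracting known components, we may also assume that its *right* requests $x$ (for $Bx$) are orthonormal, and likewise its *left* requests $y$ (for $B^\top y$).

Let request $l$ occupy the time interval $(l-1,l]$. On that interval, set $(x_t,y_t)=(x,0)$ or $(0,y)$ according to its type. Define
$$X_t=\int_0^txx^\top,\qquad Y_t=\int_0^tyy^\top.$$
Both lie between $0$ and $I$. During a right request, $Y_t$ is a constant projector $Y$, and the same holds for $X_t$ during a left request.

Regard $u$ and $v$ as vectors in blocks $i$ and $j$ of $\mathbb R^{hp}$, and set them to zero under $\mathbb P_0$. At a right request, $YBx$ is already known. The remaining part $(I-Y)Bx$ consists of linear measurements of $B$ orthogonal to all earlier ones. Given $u$, $v$, and the earlier answers, it is therefore Gaussian, with mean $\lambda p^{-1/2}\langle v,x\rangle(I-Y)u$ and covariance $I-Y$. Left requests are symmetric.

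We may thus generate the answers from the process
$$dZ_t=\mu_t\,dt+dW_t,\qquad\mu_t=\lambda p^{-1/2}\big[\langle v,x_t\rangle(I-Y_t)u+\langle u,y_t\rangle(I-X_t)v\big],$$
where $W$ is a standard Brownian motion in $\mathbb R^{hp}$. The new part of answer $l$ is $Z_l-Z_{l-1}$ multiplied by $I-Y$ or $I-X$. Let $\mathcal F_t$ be the filtration of $Z$, and define
$$M_t=p^{-1/2}\int_0^t(I-Y)\,dZ\,x^\top,\qquad M_t'=p^{-1/2}\int_0^t(I-X)\,dZ\,y^\top.$$

Fix $(i,j)$, and denote blocks by superscripts. Put $w=(u,v)\in\mathbb R^{2p}$, $q_t=(y_t^i,x_t^j)\in\mathbb R^{2p}$, and
$$D_t=\begin{bmatrix}Y_t^{ii}&0\\0&X_t^{jj}\end{bmatrix}=\int_0^tqq^\top,\qquad K_t=\begin{bmatrix}0&M_t^{ij}\\M_t'^{\,ji}&0\end{bmatrix}=p^{-1/2}\int_0^tF\,dZ\,q^\top.$$
During a right request, the upper half of $F_t$ is block row $i$ of $I-Y_t$, and the lower half is zero. During a left request, the lower half is block row $j$ of $I-X_t$, and the upper half is zero. Thus
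$$\|F_t\|\le1,\qquad\|F_t\|_F^2\le p,\qquad\mu_t=\lambda p^{-1/2}F_t^\top ww^\top q_t.\tag{S1}$$

Steps 2–4 take place under $\mathbb P_0$, with $(i,j)$ uniformly random and independent of $Z$.

#### Step 2

The average of $\operatorname{tr}D_Q$ over $(i,j)$ is $Q/h=k$. Hence $\operatorname{tr}D_Q<\bar k$, except with probability $0.01$. Within this step, set $q_t=0$ once $\operatorname{tr}D_t$ reaches $\bar k$. This changes nothing outside the exceptional event.

Take $E_t$ from Lemma S3 with $\delta=\varepsilon$, so that its rank is at most $\varepsilon^2p$. Define
$$\tilde K_t=p^{-1/2}\int_0^t(I-E)F\,dZ\,q^\top E.$$
This matrix is strictly lower triangular in an orthonormal basis beginning with $e_1,e_2,\dots$, so it is nilpotent. Moreover,
$$K_t-\tilde K_t=p^{-1/2}\int_0^tEF\,dZ\,q^\top+p^{-1/2}\int_0^t(I-E)F\,dZ\,\big((I-E)q\big)^\top.$$

Apply Lemma S2 to $K_t$ and to these two terms. For the first term, $\phi=\varepsilon^2$. For the second, $\phi=1$ and $\Gamma_t\preceq\varepsilon I$ by Lemma S3. Each term therefore has squared norm at most $8\varepsilon$. Except with probability $0.01+3e^{-100}$, we have for all $t\le Q$
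$$\operatorname{tr}D_t<\bar k,\qquad K_t^\top K_t\preceq D_t+7\varepsilon I,\qquad\|K_t-\tilde K_t\|\le6\sqrt\varepsilon.\tag{S2}$$
In particular, $\|K_t\|\le\sqrt2$ and $\|\tilde K_t\|\le2$.

#### Step 3

Fix $i$. Apply Lemma S3 to $y^i_t$ with $\delta=\Delta$, and freeze the resulting projectors $E_t^i$ when $\operatorname{tr}Y_t^{ii}$ reaches $\bar k$. Their rank is at most $r=\lfloor\bar k/\Delta\rfloor\le p$. We claim that
$$\frac1{hL}\sum_{j=1}^h\mathbb E\,\|E_Q^iM_Q^{ij}\|_{(L)}\le\sqrt{8\Big(\frac r{hL}+\frac{r+k}p\Big)}.\tag{S3}$$
The point is that $E_Q^i$ is common to all $j$, so the entropy cost of choosing it is paid only once.

Apply Lemma S1 to block row $i$ of $M$, with
$$T=\vartheta\sum_{j=1}^h\sum_{l=1}^L\Omega\,\xi_{jl}\,\zeta_{jl}^\top.$$
Here $\vartheta>0$ is fixed, $\Omega\in\mathbb R^{p\times r}$, $\xi_{jl}\in\mathbb R^r$, and $\zeta_{jl}$ lies in block $j$. Under $\pi$, all their entries are independent centered Gaussians, with variances $1/p$, $1/r$, and $1/k$, respectively.

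Let $\nu$ shift the means to $\Omega^0$, $\xi^0_{jl}$, and $\zeta^0_{jl}$, chosen as follows. The matrix $\Omega^0$ has orthonormal columns whose span contains the range of $E_Q^i$. The vectors $\Omega^0\xi^0_{jl}$ and $\zeta^0_{jl}$ are the $l$-th left and right singular vectors of $E_Q^iM_Q^{ij}$, or zero if that singular value vanishes. The left side of Lemma S1 is then $\vartheta\sum_j\|E_Q^iM_Q^{ij}\|_{(L)}$, and
$$\mathrm{KL}(\nu\|\pi)\le\tfrac12(pr+hLr+hLk).$$

The integral in Lemma S1 is at most $\operatorname{tr}(TX_QT^\top)$. The vectors $\zeta^0_{jl}$ are mutually orthogonal, $X_Q\preceq I$, and $\mathbb E_\nu\|\Omega\xi_{jl}\|^2\le4$. Averaging first over the $\zeta_{jl}$ gives
$$\mathbb E_\nu\operatorname{tr}(TX_QT^\top)\le4\vartheta^2\sum_{j,l}\Big(1+\frac{\operatorname{tr}X_Q^{jj}}k\Big)\le8\vartheta^2hL.$$
Now take expectations, use $\mathbb E\log\mathcal Z_Q\le0$, and optimize $\vartheta$. This proves (S3).

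The projectors $E^i_t$ increase, $M^{ij}_t$ is a martingale, and $\|\cdot\|_{(L)}$ is convex. So $\|E_t^iM_t^{ij}\|_{(L)}$ is a submartingale. By (3.1), the right side of (S3) is at most $0.01\sqrt\Delta$ when $\Lambda$ is large. Doob's inequality then shows that, except with probability $0.01$,
$$\sigma_L(E_t^iM_t^{ij})\le\sqrt\Delta\qquad\text{for all }t\le Q.$$

On the event (S2), we have $(M_t'^{\,ji})^\top M_t'^{\,ji}\preceq Y_t^{ii}+7\varepsilon I$. Hence $\|M_t'^{\,ji}(I-E_t^i)\|^2\le\Delta+7\varepsilon\le2\Delta$. Inserting $E_t^i+(I-E_t^i)$ between the two factors, we obtain
$$\sigma_L(M_t'^{\,ji}M_t^{ij})\le\sqrt2\,\sqrt\Delta+\sqrt{2\Delta}\,\sqrt2\le4\sqrt\Delta.$$
The same argument, with left and right exchanged, applies to $M_t^{ij}M_t'^{\,ji}$. These two products are the diagonal blocks of $K_t^2$.

Thus, with probability at least $0.96$, (S2) holds and, for all $t\le Q$, the matrix $K_t^2$ is within $4\sqrt\Delta$ of a matrix of rank at most $2L-2$.

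#### Step 4

Work on this event. By (S2), $\|\tilde K_t^2-K_t^2\|\le24\sqrt\varepsilon\le\sqrt\Delta$. The nilpotent matrix $U=\lambda^2\tilde K_t^2$ is therefore within $5\lambda^2\sqrt\Delta=\frac14$ of a matrix of rank at most $2L-2$.

Apply Lemma S4 with $R=4\lambda^2+\frac14$. Since $(I-\lambda\tilde K_t)^{-1}=(I+\lambda\tilde K_t)(I-U)^{-1}$, we get
$$\sigma_{\min}(I-\lambda\tilde K_t)\ge\frac{(18\lambda^2)^{-8(L-1)}}{4\lambda}\ge2\eta.$$
As $6\lambda\sqrt\varepsilon\le\eta$, it follows that $\sigma_{\min}(I-\lambda K_t)\ge\eta$. Using (S2) again,
$$H_t^0:=I-\lambda(K_t+K_t^\top)+\lambda^2D_t\succeq(I-\lambda K_t)^\top(I-\lambda K_t)-7\lambda^2\varepsilon I\succeq29\lambda^2\varepsilon I.$$

Let $\tau_{ij}$ be the first time at which $\operatorname{tr}D_t\ge\bar k$ or $\lambda_{\min}(H_t^0)\le3\lambda^2\varepsilon$, capped at $Q$. We have proved
$$h^{-2}\sum_{i,j}\mathbb P_0(\tau_{ij}<Q)\le0.04.\tag{S4}$$

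#### Step 5

Now work under $\mathbb P_{ij}$. Put $a=u^\top Y_t^{ii}u$ and $\beta=v^\top X_t^{jj}v$. By Step 1,
$$\int_0^t\langle\mu,dZ\rangle=\lambda w^\top K_tw,\qquad\|\mu_t\|^2=\frac{\lambda^2}p\big[(\|u\|^2-a)\dot\beta+(\|v\|^2-\beta)\dot a\big].$$
By Girsanov's theorem and Bayes' rule, the density of $w$ given $\mathcal F_t$ is proportional to $e^{-V}$, where
$$V(w)=\tfrac12\|w\|^2-\lambda w^\top K_tw+\frac{\lambda^2}{2p}\big(\|u\|^2\beta+\|v\|^2a-a\beta\big).$$
Its gradient is $\nabla V=H(w)w$, with the symmetric matrix
$$H(w)=I-\lambda(K_t+K_t^\top)+\frac{\lambda^2}p\begin{bmatrix}\|v\|^2Y_t^{ii}+\beta(I-Y_t^{ii})&0\\0&\|u\|^2X_t^{jj}+a(I-X_t^{jj})\end{bmatrix}.$$

Let $\rho(w)=p^{-1/2}\max\{\,|\|u\|-\sqrt p|,\,|\|v\|-\sqrt p|\,\}$. Let $\chi(w)$ equal $1$ for $\rho\le\varepsilon/2$, vanish for $\rho\ge\varepsilon$, and be linear in $\rho$ in between. Then $\|\nabla\chi\|\le2/(\varepsilon\sqrt p)$. On the support of $\chi$, we have $\|w\|\le2\sqrt p$ and $\|u\|^2,\|v\|^2\ge(1-2\varepsilon)p$. For $t\le\tau_{ij}$, it follows that on this support
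$$H(w)\succeq H_t^0-2\lambda^2\varepsilon I\succeq\kappa I,\qquad\kappa:=\lambda^2\varepsilon.$$

Fix a unit vector $z$. The part of $H$ that depends on $w$ has the form $\frac{\lambda^2}p\sum_{l=1}^4f_l(w)J_l$, with $\|J_l\|\le1$ and $\|\nabla f_l\|\le2\|w\|$. Hence, on the support of $\chi$,
$$|\operatorname{div}(H^{-1}z)|=\frac{\lambda^2}p\Big|\sum_{l=1}^4\langle\nabla f_l,H^{-1}J_lH^{-1}z\rangle\Big|\le\frac{16}{\kappa\varepsilon\sqrt p}.$$

The vector field $\Psi=\chi^2\langle z,w\rangle H^{-1}z$ is Lipschitz with compact support. Integration by parts gives
$$\omega^2:=\mathbb E[\chi^2\langle z,w\rangle^2\mid\mathcal F_t]=\mathbb E[\langle\nabla V,\Psi\rangle\mid\mathcal F_t]=\mathbb E[\operatorname{div}\Psi\mid\mathcal F_t].$$
Here
$$\operatorname{div}\Psi=\chi^2z^\top H^{-1}z+\chi\langle z,w\rangle\big[2\langle\nabla\chi,H^{-1}z\rangle+\chi\operatorname{div}(H^{-1}z)\big].$$
Since $p\ge100\varepsilon^{-3}$, the bracket is at most $20/(\kappa\varepsilon\sqrt p)\le2\kappa^{-1/2}$ in absolute value. By Cauchy–Schwarz, $\omega^2\le\kappa^{-1}+2\omega\kappa^{-1/2}$. Therefore
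$$\big\|\mathbb E[\chi^2ww^\top\mid\mathcal F_t]\big\|\le6/\kappa\qquad\text{on }\{t\le\tau_{ij}\}.\tag{S5}$$

#### Step 6

Let $\mathrm{KL}_{ij}$ be the relative entropy of $\mathbb P_{ij}$ with respect to $\mathbb P_0$ on $\mathcal F_{\tau_{ij}}$. For a square-integrable drift, the likelihood formula for Itô processes [17, Chapter 7] gives
$$\mathrm{KL}_{ij}=\frac12\,\mathbb E\int_0^{\tau_{ij}}\big\|\mathbb E[\mu_t\mid\mathcal F_t]\big\|^2dt,$$
with expectations under $\mathbb P_{ij}$. By (S1) and (S5), the integrand is at most
$$\frac{2\lambda^2}p\|q_t\|^2\Big(\frac{36}{\kappa^2}+\mathbb E\big[\|w\|^4\mathbf 1_{\chi<1}\mid\mathcal F_t\big]\Big).$$
The tower property and $\int_0^{\tau_{ij}}\|q_t\|^2dt\le\bar k\le\varepsilon^3p$ now yield
$$\mathrm{KL}_{ij}\le\lambda^2\varepsilon^3\Big(\frac{36}{\kappa^2}+\mathbb E\big[\|w\|^4\mathbf 1_{\chi<1}\big]\Big).$$
The last expectation is under the standard Gaussian law of $w$. It is at most $Cp^2e^{-\varepsilon^2p/C}$, which is bounded because $\varepsilon^2p\ge p^{1/3}$. Thus $\mathrm{KL}_{ij}\le C\varepsilon$.

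For any $\mathcal A\in\mathcal F_Q$, the event $\mathcal A\cap\{\tau_{ij}=Q\}$ belongs to $\mathcal F_{\tau_{ij}}$. Pinsker's inequality gives
$$\mathbb P_{ij}(\mathcal A)\ge\mathbb P_0(\mathcal A)-\mathbb P_0(\tau_{ij}<Q)-\sqrt{C\varepsilon}.$$
Average over $(i,j)$, apply (S4), and take $\varepsilon_0$ small enough that $\sqrt{C\varepsilon}\le0.06$. Averaging over the algorithm's random choices completes the proof. ∎

### S3. Proof of Theorem 3.2

#### Step 1

Let $h=\lfloor m/2\rfloor$, $\lambda=30\alpha$, and $\tau=s/(5\sqrt p)$. Take $A$ as in (4.1), with $B$ as in Theorem 3.3, and give consecutive groups of $p$ rows to the machines. If $m$ is odd, append an identity block for the last machine. The matrix $A$ is square and invertible. A product with $A$ or $A^\top$ costs one product with $B$ or $B^\top$.

Write $B_{i\cdot}$ for block row $i$ of $B$. The Gram blocks that depend on $B$ are, for $i,i',j\in[h]$,
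$$A_{h+i}A_j^\top=\tau B_{ij},\qquad A_{h+i}A_{h+i'}^\top=\mathbf 1_{i=i'}I+\tau^2B_{i\cdot}B_{i'\cdot}^\top.$$
A standard Gaussian $p\times p$ matrix has norm above $5\sqrt p$ with probability at most $e^{-9p/2}$. Since $p\ge\log m$ and $p$ is large, with probability at least $0.99$ every block has norm at most $5\sqrt p$ before the spike is added, and any spike has $p/2\le\|u\|\|v\|\le2p$.

On this event, and for large $m$,
$$\tau^2\|B_{i\cdot}\|^2\le s^2(\sqrt h+2\lambda/5)^2\le s^2m\le s.$$
So every machine satisfies $I\preceq A_iA_i^\top\preceq(1+s)I$. Under $\mathbb P_0$, (2.1) gives $\cos\theta_{\rm H}\le s$. Under $\mathbb P_{ij}$, it gives
$$\cos\theta_{\rm H}\ge\frac{s(\lambda/2-5)}{5\sqrt{1+s}}>\alpha s.$$
A correct algorithm therefore distinguishes $\mathbb P_0$ from the mixture with advantage at least $2\cdot0.99\cdot\frac23-1=0.32$. By Theorem 3.3, it uses more than $kh$ products whenever (3.1) holds.

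#### Step 2

If $p<h$, take $L=1$ and $k=\lfloor p/\Lambda\rfloor$. Then $kh\ge hp/(2\Lambda)$, while $m^2\log(1+p/m)\le mp$.

Otherwise, let $L\ge1$ be the largest integer with $hL\Lambda^{L-1}\le p$, and take $k=\lfloor hL/\Lambda\rfloor$. Then (3.1) holds and $kh\ge h^2L/(2\Lambda)$. Maximality gives $p/h<(L+1)\Lambda^L$, so $\log(1+p/m)\le L\log(4\Lambda)$.

Since $h\ge m/3$, the theorem follows in both cases. ∎

### S4. Proof of Proposition 3.5

**(a)** Give the machines independent standard Gaussian blocks. With probability at least $1/2$, all singular values of every stacked pair of blocks lie within $5\sqrt p$ of $\sqrt n$. For $n\ge Cp$, this implies $\cos\theta_{\rm H}\le\frac14$.

A deterministic protocol using $t$ bits therefore answers "at most $\frac14$" on some product set $R_1\times\dots\times R_m$ of measure at least $2^{-t-1}$. At least two factors have measure at least $e^{-2(t+1)/m}$. Condition these two blocks on their factors. Relative entropy with respect to a product measure is superadditive, so each has a row whose law has relative entropy at most $2(t+1)/N$ from $\mathcal N(0,I_n)$.

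Talagrand's inequality [18] states that a vector $a$ with law $\nu$ can be coupled with $g\sim\mathcal N(0,I_n)$ so that $\mathbb E\|a-g\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I_n))$. Couple both rows with the same $g$. If $t+1\le Nn/C$ for a large enough $C$, then with positive probability both rows lie within $\|g\|/10$ of $g$. The product set then contains an input with $\cos\theta_{\rm H}>\frac12$, a contradiction.

**(b)** We use the following theorem [19, 20]. If two parties hold $x_e,y_e\in\{0,1\}^\ell$, respectively, for $e\in[r]$, then deciding with bounded error whether $\min_e\langle x_e,y_e\rangle=0$ takes $\Omega(r\ell)$ bits.

Put $h=\lfloor m/2\rfloor$, $d=\min\{h,p\}$, $\ell=\lfloor n/12\rfloor$, and $\tau=n^{-3}$. Each party simulates $h$ machines. Join the two groups by a simple $d$-regular bipartite graph, and index the $r=hd$ input pairs by its edges.

Give each edge $e$ three private coordinate vectors $f_e,f_e',f_e''$. Its two endpoints receive the rows
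$$f_e+f_e'+\tau(x_e,\mathbf 1-x_e,0)\qquad\text{and}\qquad f_e+f_e''+\tau(-y_e,0,\mathbf 1-y_e),$$
where the last terms lie in $3\ell$ coordinates common to all edges. All remaining rows are unused coordinate vectors, which affect no cosine and can be ignored. The construction needs $N+hd+3\ell\le n$ coordinates.

Each local Gram matrix is $(2+\tau^2\ell)I$ plus a matrix with zero diagonal and norm at most $\tau^2n^2$. For the endpoints of $e$, the cross Gram matrix has a single entry $1$, plus a perturbation of norm at most $\tau^2n^2$. In that entry, the perturbation equals $-\tau^2\langle x_e,y_e\rangle$. All other pairs have cosine $O(\tau^2n^2)$. Expanding (2.1) to first order gives
$$(2+\tau^2\ell)\cos\theta_{\rm H}=1-n^{-6}\min_e\langle x_e,y_e\rangle+O(n^{-8}).$$
For large $n$, an estimate within $n^{-7}$ decides whether the minimum is zero. It therefore takes $\Omega(hd\ell)=\Omega(mn\min\{m,p\})$ bits. ∎
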